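\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Avs}{\Av^{*}}

\begin{document}

\title[The size and shape of t-SNE on a sphere]{The Exact Size and Shape of t-SNE\\ on a High-Dimensional Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Mossel showed that the optimal t-SNE embedding of random points on a high-dimensional sphere lies in a small ball.
We determine this embedding to leading order.
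It is a planar linear projection of the data followed by a cube root of the radial coordinate, and we find its radius with the exact constant.
We also show that every stationary point collapses, and that the collapse and the limit shape persist when the bandwidths are set by a perplexity proportional to the sample size.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}
The t-SNE algorithm of van der Maaten and Hinton \cite{MH} is a standard way to draw high-dimensional data in the plane.
It encodes the data $X=\{x_1,\dots,x_n\}\subset\R^d$ as a probability distribution $P$ on pairs, encodes a drawing $Y=\{y_1,\dots,y_n\}\subset\R^2$ as a second distribution $Q$, and looks for a drawing with small KL-divergence $D(P\Vert Q)$.
The definitions are recalled in Section~\ref{section:tsne}.
To judge whether a feature of such a drawing means anything, one needs to know what t-SNE draws when the data has no features.

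Li and Mossel \cite{LM} studied this question for independent uniform points on the unit sphere $\Sph^{d-1}$, with a fixed bandwidth $\sigma$.
Their main theorem takes $\delta\in(0,1/2)$, a suitable $n=e^{\Theta(d^{2\delta})}$, and any $r=\omega(d^{-1/6+\delta/3})$.
It says that with probability $1-e^{-\Omega(d^{2\delta})}$, a global minimizer has a $1-r$ fraction of its points in a ball of radius $r$, and all of its points in a ball of radius $O(\sqrt r)$.
We replace both bounds by exact asymptotics, and we describe what one sees after zooming in.

\subsection{Our Results}\label{subsec:results}
Throughout, the output is planar, $d\to\infty$, and $n=n(d)$.
In the four theorems below, $x_1,\dots,x_n$ are independent and uniform on $\Sph^{d-1}$.
Let $g_i=\sqrt d\,x_i$, let $\bar y$ be the mean of $Y$, and let $U$ be the uniform distribution on pairs.
Put
\[
\gamma=\Gamma(5/3),\qquad \kappa=2^{-1/6}\sqrt\gamma\approx0.846,\qquad \Phi(v)=\kappa\,\frac{v}{|v|^{2/3}}\quad(v\in\R^2),
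\]
with $\Phi(0)=0$.
Our first result locates every point of an optimal embedding.

\begin{theorem}\label{theorem:shape}
Let all bandwidths equal a constant $\sigma$, let $\lambda=1/(\sigma^2d)$, and suppose $n/(d\log d)\to\infty$.
With probability $1-O(n^{-2})$, the t-SNE objective attains its minimum,
\begin{equation}\label{eq:minvalue}
\min_Y D(P\Vert Q)=D(P\Vert U)-(\gamma^3+o(1))\lambda^2,
\end{equation}
and for every global minimizer $Y$ there is a $2\times d$ matrix $A$ with orthonormal rows such that
\begin{equation}\label{eq:shape}
\frac{y_i-\bar y}{\sqrt\lambda}=\Phi(Ag_i)+o\big(1+|\Phi(Ag_i)|\big)\qquad\text{uniformly in }i\in[n].
\end{equation}
Moreover, the empirical distribution of the points $(y_i-\bar y)/\sqrt\lambda$ converges weakly to the density
\begin{equation}\label{eq:density}
\frac{3}{\pi\gamma^3}\,|u|^4\exp\big(-|u|^6/\gamma^3\big),\qquad u\in\R^2 .
\end{equation}
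\end{theorem}

Informally, optimal t-SNE keeps two linear coordinates of the data and distorts them radially.
The two coordinates form a Gaussian cloud, which is densest at its center.
The density \eqref{eq:density} vanishes there to fourth order, so the plot shows a ring that the data does not have.

Next we give the sharp values of the two radii in the theorem of Li and Mossel.
Let
\[
\ell=d\big(1-n^{-2/(d-2)}\big),\qquad R_*=\frac{\kappa\,\ell^{1/6}}{\sigma\sqrt d},\qquad r_*=\frac{\kappa\,(\log d)^{1/6}}{\sigma\sqrt d}.
\]

\begin{theorem}\label{theorem:radius}
Let all bandwidths equal a constant $\sigma$, and suppose $n\ge d^{20}$.
For every $\eps\in(0,1)$ there is $c>0$ such that, with probability $1-O(n^{-c})$, every global minimizer $Y$ has the following properties.
\begin{enumerate}
\item[(a)] The set $\{(y_i-\bar y)/R_*\}_{i\in[n]}$ is within Hausdorff distance $\eps$ of the closed unit disc. In particular, the smallest ball containing $Y$ has radius between $(1-\eps)R_*$ and $(1+\eps)R_*$.
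\item[(b)] The infimum of the $r$ for which some ball of radius $r$ contains at least a $1-r$ fraction of $Y$ is between $(1-\eps)r_*$ and $(1+\eps)r_*$.
\end{enumerate}
\end{theorem}

No upper bound on $n$ is needed.
If $\log n=o(d)$, then $\ell\sim2\log n$ and
\[
R_*\sim\frac{\sqrt{\Gamma(5/3)}}{\sigma}\cdot\frac{(\log n)^{1/6}}{\sqrt d},
\]
while $R_*\sim\kappa\sigma^{-1}d^{-1/3}$ if $(\log n)/d\to\infty$.

Gradient descent need not find a global minimizer, so one might hope that it stops at a drawing of macroscopic size.
The next result shows that there is no such place to stop.

\begin{theorem}\label{theorem:stationary}
In the setting of Theorem~\ref{theorem:shape}, with probability $1-O(n^{-2})$, every stationary point $Y$ of the t-SNE objective satisfies
\[
\Big(\frac1n\sum_i|y_i-\bar y|^4\Big)^{1/4}=O(d^{-1/2}),\qquad \max_i|y_i-\bar y|=O(d^{-1/3}),
\]
and every local minimizer satisfies $\big(\frac1n\sum_i|y_i-\bar y|^2\big)^{1/2}=\Theta(d^{-1/2})$.
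\end{theorem}

Both exponents are optimal for bounds that are uniform in $n$, the second by Theorem~\ref{theorem:radius}.

Finally, in practice the bandwidths are set by a perplexity.
In high dimension this makes them tend to zero, and the entries of $P$ are then no longer close to those of $U$.
For perplexity proportional to $n$, we show that the scale changes and the shape does not.

\begin{theorem}\label{theorem:perplexity}
Fix $\alpha\in(0,1)$, let the bandwidths be set by the perplexity $\alpha n$, and suppose $n\ge d^4$.
Put $\lambda=\sqrt{2\log(1/\alpha)/d}$.
With probability $1-o(1)$ the following hold.
Every stationary point satisfies $(\frac1n\sum_i|y_i-\bar y|^4)^{1/4}=O(d^{-1/4})$ and $\max_i|y_i-\bar y|=O(d^{-1/12})$.
The minimum is attained and satisfies \eqref{eq:minvalue}.
For every global minimizer there is a $2\times d$ matrix $A$ with orthonormal rows such that
\[
\frac1n\sum_i\Big|\frac{y_i-\bar y}{\sqrt\lambda}-\Phi(Ag_i)\Big|^4=o(1),
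\]
and the limiting density is again \eqref{eq:density}.
\end{theorem}

\subsection{Related Work}
Linderman and Steinerberger \cite{LS}, Arora, Hu, and Kothari \cite{AHK}, and Cai and Ma \cite{CM} analyze the early exaggeration phase on clustered data.
Auffinger and Fletcher \cite{AF} obtain an equilibrium measure as $n\to\infty$ with $d$ fixed and perplexity proportional to $n$, which is the choice made in Theorem~\ref{theorem:perplexity}.
Murray and Pickarski \cite{MP} and Calder, Huang, Murray, and Pickarski \cite{CHMP} study continuum limits with local affinities, also in fixed dimension.

Apart from \cite{LM}, the work closest to ours is that of Zhang and Steinerberger \cite{ZS}.
They take $P$ from a random regular graph, expand the objective for small embeddings, and derive a mean-field model that predicts a thin annulus.
The idea of this expansion, and its leading term, the variance of the squared distances, are theirs.
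They also suggest that graph expansion might lead to rigorous bounds.
We prove under a spectral hypothesis that all stationary points lie in the region where the Taylor expansion is valid.
For the sphere we keep the term that couples $Y$ to the data, which leads to a different variational problem and a ring whose width is comparable to its radius.

Jeong and Wu \cite{JW} and Weinkove \cite{W} bound the size of the embedding along the gradient flow, and Jeong and Wu deduce the existence of minimizers in their setting.
The derivative of the objective under dilations, from which we start, also underlies such bounds.
Bergam, Snoeck, and Verma \cite{BSV} use stationarity to show that t-SNE cannot display an extreme outlier.
Haridas and Murray \cite{HM} construct families of critical points from symmetries of the input.
To our knowledge, no earlier work improves the radii of \cite{LM} or identifies the minimizer in their setting.

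The proof of Theorem~\ref{theorem:radius} shows that the optimal plane barely moves when one datapoint is resampled.
Chatterjee and Ray \cite{CR} study this type of stability for many random optimization problems.
Our proof rests on the principle that a random perturbation isolates an optimum, as in the isolation lemma of Mulmuley, Vazirani, and Vazirani \cite{MVV}.

\subsection{Relation between our Results and \cite{LM}}
For $n=e^{\Theta(d^{2\delta})}$, the failure probabilities in Theorems~\ref{theorem:shape}--\ref{theorem:stationary} are $e^{-\Omega(d^{2\delta})}$, as in \cite{LM}.
The conclusions compare as follows.
\begin{enumerate}
\item The radius of the ball containing all of $Y$ is $\Theta(d^{-1/2+\delta/3})$. The earlier upper bound was slightly above $d^{-1/12+\delta/6}$.
\item The least $r$ for which a ball of radius $r$ holds a $1-r$ fraction of $Y$ is $\Theta(d^{-1/2}(\log d)^{1/6})$, whatever $\delta$ is. The earlier upper bound was slightly above $d^{-1/6+\delta/3}$.
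\item Li and Mossel deduce their theorem from the hypothesis $|\binom n2p_{ij}-1|=O(d^{-1/2+\delta})$. Under this hypothesis alone, Theorem~\ref{theorem:collapse} below gives radius $O(d^{-1/4+\delta/2})$ for every stationary point. In particular, no local minimum avoids the collapse in their split sphere example.
\end{enumerate}
The argument of \cite{LM} bounds the value of the objective and applies Pinsker's inequality.
This is lossy, because a planar drawing can remove only a small part of $D(P\Vert U)$.
We work with the operator norm of $P-U$, which controls that part.

We do not determine the shape of local minimizers that are not global, and we do not treat bounded perplexity.
The exponents $20$ and $4$ in the conditions on $n$ have not been optimized.

\subsection{Paper Outline}
Section~\ref{section:tsne} fixes notation.
Section~\ref{section:stationary} proves a deterministic collapse theorem for stationary points.
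Section~\ref{section:sphere} proves Theorems~\ref{theorem:shape} and~\ref{theorem:stationary}, Section~\ref{section:radius} proves Theorem~\ref{theorem:radius}, and Section~\ref{section:perplexity} proves Theorem~\ref{theorem:perplexity}.

\section{t-SNE}\label{section:tsne}
We use the normalization of \cite{LM}.
Given bandwidths $\sigma_i$, define for $i\ne j$
\[
p_{j|i}=\frac{\exp(-|x_i-x_j|^2/2\sigma_i^2)}{\sum_{l\ne i}\exp(-|x_i-x_l|^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{n}.
\]
The bandwidths are \emph{set by the perplexity $p$} if each distribution $(p_{j|i})_{j\neq i}$ has entropy $\log p$.
For an embedding $Y$, put
\[
t_{ij}=|y_i-y_j|^2,\qquad k_{ij}=(1+t_{ij})^{-1},\qquad L_{ij}=\log(1+t_{ij}).
\]
Then $P=(p_{ij})$ is a distribution on unordered pairs, and $Q$ is the distribution on unordered pairs proportional to $k_{ij}$.

We write $\Av_i$ for the average over $i\in[n]$, $\Av$ for the average over $(i,j)\in[n]^2$, and $\Avs$ for the average over pairs with $i\ne j$.
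For an array that vanishes on the diagonal, $\Avs=\frac n{n-1}\Av$.
For scalar or vector functions on $[n]$, the norms $\|f\|_q$ and the inner product $(f,f')$ refer to the uniform probability measure.
We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.
An array $h$ acts on functions by $(hf)_i=\Av_jh_{ij}f_j$, and this operator has norm at most $(\Av h^2)^{1/2}$.

Let $w_{ij}=\binom n2p_{ij}-1$ for $i\ne j$ and $w_{ii}=0$.
Thus $w$ is symmetric, $w\ge-1$, and $\Av w=0$.
Let $W$ be the corresponding operator, and put
\[
K=\max_i\big(\Av_jw_{ij}^2\big)^{1/2},\qquad J=\max_i|\Av_jw_{ij}|.
\]
Note that $\|W\|\le K$ and $J\le K$.
With $z=\Avs k$, the objective is, up to an additive constant,
\begin{equation}\label{eq:F}
F(Y)=D(P\Vert Q)-D(P\Vert U)=\Avs\big[(1+w)L\big]+\log z.
\end{equation}
Its derivative in the direction $\psi=(\psi_1,\dots,\psi_n)$ is
\begin{equation}\label{eq:derivative}
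\partial_\psi F=2\Avs\Big[\Big(1+w_{ij}-\frac{k_{ij}}z\Big)k_{ij}\ip{y_i-y_j}{\psi_i-\psi_j}\Big].
\end{equation}
The function $F$ is invariant under translations, and we call $Y$ \emph{centered} if $\bar y=0$.

Implied constants may depend on $\sigma$ or $\alpha$.
Deterministic estimates are proved along an arbitrary sequence of inputs and embeddings that satisfy their hypotheses, so they hold uniformly over all such choices.

\section{Collapse of stationary points}\label{section:stationary}
In this section $P$ is any distribution on pairs such that, as $n\to\infty$,
\begin{equation}\label{eq:hypothesis}
K=O(1),\qquad J=o(1),\qquad\|W\|=o(1).
\end{equation}
Call $Y$ \emph{incompressible} if $\partial_\psi F\le0$ whenever $\psi_i=y_i-\operatorname{proj}(y_i)$, where $\operatorname{proj}$ is the nearest-point projection onto a closed disc or a single point.
Stationary points are incompressible.
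The weaker notion will also give the existence of minimizers.

\begin{lemma}\label{lemma:small}
Under \eqref{eq:hypothesis}, every incompressible $Y$ has diameter $o(1)$.
\end{lemma}
\begin{proof}
Take $\psi=y$ in \eqref{eq:derivative}.
Since $kt=1-k$ and $\Avs(1+w-k/z)=0$, we get $\Avs[(1+w-k/z)k]\ge0$, that is,
\begin{equation}\label{eq:virial}
\Avs(k-z)^2\le z\Avs(wk).
\end{equation}

We first show that $z$ is bounded below.
As $\Avs(wk)=\Avs[w(k-z)]$, the Cauchy--Schwarz inequality and \eqref{eq:virial} give $\Avs(k-z)^2\le2K^2z^2$.
So $\Avs k^2\le C_0z^2$ for a constant $C_0\ge1$.
By the Paley--Zygmund inequality, at least a $1/(4C_0)$ fraction of the pairs have $k\ge z/2$.
Hence some disc of radius $\sqrt{2/z}$ contains at least $n/(4C_0)$ points.
Fix an integer $m$ with $m^2>2^{15}C_0^3$, and cut the square circumscribed about this disc into $m^2$ equal squares, each of squared diameter $16/(zm^2)$.
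For large $n$, the number of ordered pairs $i\neq j$ in a common square is at least
\[
\frac{n^2}{16C_0^2m^2}-n\ge\frac{n^2}{32C_0^2m^2}.
\]
If $z\le16/m^2$, these pairs have $k\ge zm^2/32$, so $\Avs k^2\ge z^2m^2/(2^{15}C_0^2)>C_0z^2$.
This is a contradiction, so $z>16/m^2$.

Next we show that $z\to1$.
The matrix $k_{ij}=\int_0^\infty e^{-s}e^{-st_{ij}}\,ds$ is positive semidefinite with unit diagonal, so $\Av(wk)\le\|W\|$.
By \eqref{eq:virial}, $\Avs(k-z)^2=o(1)$.
Averaging over quadruples of distinct indices, we find four points whose six squared distances are all $1/z-1+o(1)$.
These distances are bounded, and four equidistant points in the plane must coincide.
By compactness, $z\to1$.
Therefore $\Av_j(1-k_{ij})=o(1)$ for some $i$.
After moving this $y_i$ to the origin, there is $\eta=o(1)$ such that $I=\{j:|y_j|\le\eta\}$ has at least $(1-\eta)n$ elements.

It remains to exclude outliers.
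Fix $a\in(0,1)$, and project onto the disc of radius $a$ about the origin, so that $\psi_i=(1-a/|y_i|)_+y_i$.
Put $b_i=\min(1,|\psi_i|)$ and $\Delta_{ij}=\ip{y_i-y_j}{\psi_i-\psi_j}$.
The map $\mathrm{id}-\operatorname{proj}$ is monotone and $1$-Lipschitz, so $0\le\Delta_{ij}\le t_{ij}$.
Also $\Delta_{ij}\le\sqrt{t_{ij}}(|\psi_i|+|\psi_j|)$.
Hence
\[
0\le k_{ij}\Delta_{ij}\le\min(1,|\psi_i|+|\psi_j|)\le b_i+b_j.
\]
We split the nonpositive quantity $\Av[(1+w-k/z)k\Delta]$ according to membership in $I$.
Pairs in $I\times I$ contribute zero once $\eta<a$.
Since $1+w\ge0$, pairs in $I^c\times I^c$ contribute at least $-(2\eta/z)\Av_ib_i$.
A pair with $i\notin I$ and $j\in I$ contributes only if $|y_i|>a$.
In that case, uniformly,
\[
k_{ij}=\frac{1+o(1)}{1+|y_i|^2},\qquad\Delta_{ij}=(1+o(1))|y_i||\psi_i|,\qquad \Av_j\big[(1+w_{ij})\one_{j\in I}\big]=1+O(\eta+J+K\sqrt\eta).
\]
Using $1+w\geq 0$ again, we obtain
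\[
\Av_j\Big[\Big(1+w_{ij}-\frac{k_{ij}}z\Big)k_{ij}\Delta_{ij}\one_{j\in I}\Big]\ge\Big(1-\frac1{1+a^2}-o(1)\Big)\frac{|y_i|(|y_i|-a)}{1+|y_i|^2}\ge c_ab_i
\]
for a constant $c_a>0$.
Altogether $0\ge(2c_a-o(1))\Av_ib_i$.
So for large $n$ all the $b_i$ vanish, and $Y$ lies in the disc of radius $a$.
\end{proof}

We may now expand the objective.
For centered $y$, let $\Sigma=\Av_iy_iy_i^{\top}$ and $S(y)=2\Sigma-(\tr\Sigma)I_2$.

\begin{lemma}\label{lemma:expansion}
Let $Y$ be centered with $R=\|y\|_\infty=o(1)$, and put $\rho=\|y\|_4$, $S=S(y)$, and $\eps=R^2+1/n$.
Then
\begin{gather}
\Avs(k-z)^2=2\rho^4+|S|^2+O(\eps\rho^4),\qquad\Avs(wk)=O(\|W\|\rho^2),\label{eq:variance}\\
F(Y)=\rho^4+\tfrac12|S|^2+2(W\one,|y|^2)-2(y,Wy)+O\big(\eps\rho^4+\eps\|W\|\rho^2\big).\label{eq:energy}
\end{gather}
If $Y$ is stationary, then for every $i$,
\begin{equation}\label{eq:force}
|y_i|^2y_i+Sy_i-\Av_j|y_j|^2y_j=(Wy)_i+O\big(\eps|y_i|^3+\eps\rho^3+J|y_i|+KR^2\rho\big).
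\end{equation}
\end{lemma}
\begin{proof}
Expanding $t_{ij}=|y_i|^2+|y_j|^2-2\ip{y_i}{y_j}$ gives $\tau:=\Av t=2\tr\Sigma$, $\Av t^2=O(\rho^4)$, and
\begin{gather*}
\Av t^2-\tau^2=2\rho^4-2(\tr\Sigma)^2+4|\Sigma|^2=2\rho^4+|S|^2,\\
\Av(wt)=2(W\one,|y|^2)-2(y,Wy).
\end{gather*}
Both $1-k$ and $L$ equal $t+O(R^2t)$.
So under $\Avs$ both have variance $2\rho^4+|S|^2+O(\eps\rho^4)$.
By Taylor expansion, $\Avs L+\log\Avs e^{-L}$ is half the variance of $L$, up to an error $O(\Avs L^3)=O(R^2\rho^4)$.

For $m\ge1$, the array $t^m$ is a sum of $8^m$ terms $\pm f(y_i)f'(y_j)$, where $f$ and $f'$ are monomials whose degrees add up to $2m$.
Each term has $\|f(y)\|_2\|f'(y)\|_2\le R^{2m-2}\rho^2$.
Thus
\[
|\Av(wt^m)|\le8^mR^{2m-2}\|W\|\rho^2.
\]
Summing the power series of $k-1$ and $L$ gives $\Av(wk)=O(\|W\|\rho^2)$ and $\Av(wL)=\Av(wt)+O(R^2\|W\|\rho^2)$.
This proves \eqref{eq:variance} and \eqref{eq:energy}.

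Let $\phi(v)=v/(1+|v|^2)$.
Stationarity in $y_i$ says that
\[
\Av_j\big[(1-k_{ij}/z)k_{ij}(y_i-y_j)\big]+\Av_j\big[w_{ij}\phi(y_i-y_j)\big]=0.
\]
Since $1-z=(1+O(\eps))\tau$, we have $(1-k/z)k=t-\tau+O(\eps(t+\tau))$.
So up to $O(\eps|y_i|^3+\eps\rho^3)$, the first average equals
\[
\Av_j\big[(t_{ij}-\tau)(y_i-y_j)\big]=|y_i|^2y_i+Sy_i-\Av_j|y_j|^2y_j.
\]
Since $\phi(y_i-y_j)=\phi(y_i)-y_j+O(R^2|y_j|)$, the second average is $-(Wy)_i+O(J|y_i|+KR^2\rho)$.
\end{proof}

\begin{theorem}\label{theorem:collapse}
Assume \eqref{eq:hypothesis}.
For large $n$ the objective attains its minimum, and every centered stationary point satisfies
\[
\|y\|_4=O\big(\|W\|^{1/2}\big),\qquad\|y\|_\infty=O\big(K^{1/3}\|W\|^{1/6}+J^{1/2}\big).
\]
\end{theorem}
\begin{proof}
For $D\ge1$, minimize $F$ over the compact set of centered embeddings of diameter at most $D$.
The maps $(1-s)\,\mathrm{id}+s\operatorname{proj}$ with $s\in[0,1]$ do not increase diameters, so a constrained minimizer is incompressible.
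By Lemma~\ref{lemma:small}, its diameter is at most $1$ once $n$ exceeds a threshold independent of $D$.
Hence the constrained minimum does not depend on $D$, and it is the global minimum.

Let $Y$ be a centered stationary point.
By Lemma~\ref{lemma:small} we may apply Lemma~\ref{lemma:expansion}.
Then \eqref{eq:virial} and \eqref{eq:variance} give $\rho^4=O(\|W\|\rho^2)$, which is the first bound.
Now use \eqref{eq:force} at an index with $|y_i|=R$.
As $|S|=O(\rho^2)$, $\rho\le R$, and $|(Wy)_i|\le K\rho$, we get $R^3=O((\rho^2+J)R+K\rho)$.
So $R=O(\rho+J^{1/2}+(K\rho)^{1/3})$, and the second bound follows because $\|W\|\le K$.
\end{proof}

\section{The shape of the minimizer for points on a sphere}\label{section:sphere}
Let $\xi_{ij}=\sqrt d\ip{x_i}{x_j}=\ip{x_i}{g_j}$ for $i\ne j$, and $\xi_{ii}=0$.
Given $x_i$, the variables $\xi_{ij}$ with $j\ne i$ are independent copies of a symmetric variable $\xi$ with
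\[
\E\xi^{2m}=\frac{d^m(2m-1)!!}{d(d+2)\cdots(d+2m-2)}\le(2m-1)!!.
\]
In particular $\E e^{\theta\xi}\le e^{\theta^2/2}$.
The next lemma collects the properties of the sample that we need.
Part (b) is a version of a known fact from projection pursuit \cite{DF,BKN}.

\begin{lemma}\label{lemma:good}
Suppose $n/(d\log d)\to\infty$.
There is a set $\mathcal G$ of datasets, invariant under relabeling and of probability $1-O(n^{-2})$, on which the following hold uniformly.
\begin{enumerate}
\item[(a)] $\|\Av_ig_ig_i^\top-I_d\|=o(1)$.
\item[(b)] The empirical law of $(Ag_i)_{i\in[n]}$ converges weakly to $N(0,I_3)$, uniformly over all $3\times d$ matrices $A$ with orthonormal rows.
\item[(c)] $\max_i|\Av_j\xi_{ij}|=o(d^{-1/2})$ and $\max_i\Av_j\xi_{ij}^6=O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $g_i$ are isotropic and uniformly subgaussian.
By \cite[Theorem 4.6.1]{V}, with probability at least $1-2e^{-s^2}$ the norm in (a) is $O(\max(a,a^2))$, where $a=(\sqrt d+s)/\sqrt n$.
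Take $s=n^{1/4}$.

For (b), fix $\eta>0$ and a $1$-Lipschitz function $f:\R^3\to[-1,1]$.
Under (a), the map $A\mapsto\Av_if(Ag_i)$ is $2$-Lipschitz in the Frobenius norm.
The matrices $A$ have an $\eta$-net of size $(C/\eta)^{3d}$.
By Hoeffding's inequality and $d=o(n)$, outside an event of probability $e^{-\Omega(\eta^2n)}$ we have $|\Av_if(Ag_i)-\E f(Ag_1)|\le\eta$ on the net.
The law of $Ag_1$ does not depend on $A$ and tends to $N(0,I_3)$.
Second moments are bounded by (a), so finitely many $f$ control the bounded Lipschitz distance to within $\eta$.
Now let $\eta\to0$ slowly enough.

For (c), the subgaussian bound gives $|\Av_j\xi_{ij}|\le\sqrt{10(\log n)/n}=o(d^{-1/2})$, except with probability $2n^{-5}$.
The tenth central moment of $\Av_j\xi_{ij}^6$ is $O(n^{-5})$, so this average is at most $16$, except with probability $O(n^{-5})$.
Take a union bound over $i$.
\end{proof}

From now on, $A$ denotes a $2\times d$ matrix with orthonormal rows, and $G\sim N(0,I_2)$.
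By (a), (b), and uniform integrability, every continuous $f$ with $|f(v)|=O(1+|v|^{4/3})$ satisfies
\begin{equation}\label{eq:gaussian}
\Av_if(MAg_i)=\E f(MG)+o(1)
\end{equation}
on $\mathcal G$, uniformly over $A$ and over bounded $2\times2$ matrices $M$.
In particular $|\Av_ig_i|=o(1)$.
Let $\Pi$ be the operator of the array $\ip{g_i}{g_j}$, diagonal included.
By (a), $\|\Pi\|=1+o(1)$ and $\|\Pi\one\|_2=o(1)$.

The next lemma shows that $W$ is close to $\lambda\Pi$.
Let $H_{ij}=(\xi_{ij}^2-1)\one_{i\ne j}$.

\begin{lemma}\label{lemma:fixed}
Let all bandwidths equal a constant $\sigma$, and put $\beta=\sigma^{-2}$ and $\lambda=\beta/d$.
On $\mathcal G$,
\begin{equation}\label{eq:w}
w_{ij}=\lambda\ip{g_i}{g_j}\one_{i\ne j}+\tfrac12\beta\lambda H_{ij}+e_{ij},\qquad\max_i\big(\Av_je_{ij}^2\big)^{1/2}=o(\lambda).
\end{equation}
Moreover $K=O(d^{-1/2})$, $J=o(\lambda)$, and $\|W-\lambda\Pi\|=o(\lambda)$, and uniformly in $i$ and $A$,
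\begin{equation}\label{eq:odd}
\Av_jH_{ij}\Phi(Ag_j)=o(1).
\end{equation}
\end{lemma}
\begin{proof}
Write $s_{ij}=\ip{x_i}{x_j}$ and
\begin{equation}\label{eq:pi}
Z_i=\frac1{n-1}\sum_{j\ne i}e^{\beta s_{ij}},\qquad\pi_{ij}=\frac{e^{\beta s_{ij}}}{Z_i},
\end{equation}
so that $1+w_{ij}=(\pi_{ij}+\pi_{ji})/2$ for $i\neq j$.
By (a), $\Av_jH_{ij}=x_i^\top(\Av_jg_jg_j^\top)x_i-d/n-(n-1)/n=o(1)$.
Together with (c) and $e^{\beta s}=1+\beta s+\beta^2s^2/2+O(|s|^3)$, this gives $Z_i=1+\beta^2/(2d)+o(1/d)$.
So \eqref{eq:w} holds with $e_{ij}=O(d^{-3/2}(1+|\xi_{ij}|^3))+o(1/d)$.
The bounds on $e$, $K$, and $J$ follow from (c) and $\Av_jH_{ij}=o(1)$.

The diagonal of $\Pi$ has operator norm $d/n=o(1)$, so the bound on $W-\lambda\Pi$ reduces to $\|H\|=o(1)$.
We have $\|H\|^4\le\Av_i\Av_l(\Av_jH_{ij}H_{lj})^2$, and the inner average is always $O(1)$.
By (c), all but an $o(1)$ fraction of the pairs $(i,l)$ have $|s_{il}|\le d^{-1/4}$.
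For these pairs, (b) shows that the empirical law of $(\xi_{ij},\xi_{lj})_j$ tends to $N(0,I_2)$.
Also $\Av_j|H_{ij}H_{lj}|^{3/2}=O(1)$ by (c).
So the inner average tends to $\E(G_1^2-1)(G_2^2-1)=0$, and $\|H\|=o(1)$.

Finally, for $j\ne i$ the vector $(\xi_{ij},Ag_j)$ is a bounded linear image of a fixed three-dimensional projection of $g_j$.
By (b), every subsequential limit of its empirical law is a centered Gaussian law.
The function $(\xi,v)\mapsto(\xi^2-1)\Phi(v)$ is continuous and odd.
It has bounded empirical second moment by H\"older's inequality, since $\Av_j|H_{ij}|^3$ and $\Av_j|\Phi(Ag_j)|^6$ are $O(1)$.
This gives \eqref{eq:odd}.
\end{proof}

The following technical theorem will be used for both choices of bandwidths.
For a centered embedding, put $u=y/\sqrt\lambda$ and $B(u)=\Av_iu_ig_i^\top\in\R^{2\times d}$.

\begin{theorem}\label{theorem:technical}
Let $X\in\mathcal G$ and $0<\lambda=o(d^{-1/3})$.
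Suppose $P$ satisfies $K=O(1)$, $J=o(1)$, and $\|W-\lambda\Pi\|=o(\lambda)$.
Then every centered local minimizer has $\|u\|_2=\Theta(1)$, and $\min F=-(\gamma^3+o(1))\lambda^2$.
For every centered global minimizer, the polar decomposition $B(u)=MA$, with $M$ positive semidefinite and $AA^\top=I_2$, satisfies
\[
M=\kappa^3I_2+o(1),\qquad S(u)=o(1),\qquad\|u-\Phi(Ag)\|_4=o(1).
\]
\end{theorem}
\begin{proof}
We have $\|W\|=O(\lambda)$, so Theorem~\ref{theorem:collapse} applies.
Thus minimizers exist, and every centered stationary point satisfies
\begin{equation}\label{eq:admissible}
\|u\|_4=O(1),\qquad\sqrt\lambda\,\|u\|_\infty=o(1).
\end{equation}

For the lower bound at a local minimizer, let $f_i\in\{\pm1\}$ be the sign of the first coordinate of $g_i$.
We differentiate twice in the direction $\psi_i=(f_i,0)$, and denote these derivatives by primes.
By \eqref{eq:F},
\[
F''=\Avs\big[(1+w-k/z)L''\big]+\operatorname{Var}_Q(L').
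\]
Here $L''_{ij}=2(f_i-f_j)^2+O(t_{ij})$, $(L')^2=O(t)$, and $1-k/z=O(t+\Av t)$.
Also $\Av(|w|t)\le4K\|y\|_2^2$ and $\Av[w_{ij}(f_i-f_j)^2]=-2(f,Wf)$.
Hence
\[
0\le F''=-\frac{4n}{n-1}(f,Wf)+O(\|y\|_2^2).
\]
By \eqref{eq:gaussian}, $(f,Wf)=\lambda|\Av_if_ig_i|^2+o(\lambda)\ge(2/\pi-o(1))\lambda$.
So $\|u\|_2=\Theta(1)$.

We turn to global minimizers.
Note that $\|W\one\|_2=o(\lambda)$ and $(u,\Pi u)=|B(u)|^2$.
By \eqref{eq:energy}, every centered $u$ satisfying \eqref{eq:admissible} has
\begin{equation}\label{eq:limit}
\lambda^{-2}F(\sqrt\lambda\,u)=\mathcal E(u)+o(1),\qquad\mathcal E(u)=\|u\|_4^4+\tfrac12|S(u)|^2-2|B(u)|^2.
\end{equation}
Since $|G|^2/2$ is a standard exponential variable, $\E|G|^{4/3}=2^{2/3}\gamma=2\kappa^2$.
Note also that $2\kappa^6=\gamma^3$.

For an upper bound, fix any $A$ and let $u_i=\Phi(Ag_i)-\Av_j\Phi(Ag_j)$.
Then $\|u\|_\infty=O(d^{1/6})$.
By \eqref{eq:gaussian}, $\|u\|_4^4\to2\kappa^6$, $S(u)\to0$, and $B(u)A^\top\to\E\Phi(G)G^\top=\kappa^3I_2$.
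So \eqref{eq:admissible} holds, and $\mathcal E(u)\le2\kappa^6-4\kappa^6+o(1)=-\gamma^3+o(1)$.

Now let $u$ come from a global minimizer, so that $\mathcal E(u)\le-\gamma^3+o(1)$ by \eqref{eq:limit}.
Write $B=B(u)=MA$.
By Lemma~\ref{lemma:good}(a), $|M|=|B|=O(\|u\|_2)=O(1)$.
Define $v_i\in\R^2$ by $|v_i|^2v_i=Bg_i$, and put
\[
\Lambda_i=|u_i|^4-4|v_i|^2\ip{u_i}{v_i}+3|v_i|^4=\big(|u_i|^2-|v_i|^2\big)^2+2|v_i|^2|u_i-v_i|^2.
\]
Then $\Lambda_i\ge|u_i-v_i|^4/9$: the second term gives this if $|u_i-v_i|\le3|v_i|$, and the first term gives it otherwise.
Since $\Av_i\ip{u_i}{Bg_i}=|B|^2$, we have
\[
\mathcal E(u)=\Av_i\Lambda_i+\tfrac12|S(u)|^2+2|M|^2-3\Av_i|MAg_i|^{4/3}.
\]
With $\Psi(M)=2|M|^2-3\E|MG|^{4/3}$, it follows from \eqref{eq:gaussian} that
\begin{equation}\label{eq:lower}
\mathcal E(u)\ge\tfrac19\|u-v\|_4^4+\tfrac12|S(u)|^2+\Psi(M)-o(1).
\end{equation}

If $M^2$ has eigenvalues $a_1,a_2$, then $\E|MG|^{4/3}=\E(a_1G_1^2+a_2G_2^2)^{2/3}$, which is symmetric and strictly concave in $(a_1,a_2)$.
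So among positive semidefinite $M$ of a given Frobenius norm, $\Psi$ is minimized only at a multiple $bI_2$ of the identity.
Further, $\Psi(bI_2)=4b^2-6\kappa^2b^{4/3}$ is minimized over $b\geq0$ only at $b=\kappa^3$, with value $-\gamma^3$.
Comparing \eqref{eq:lower} with the upper bound gives $\mathcal E(u)\to-\gamma^3$, $S(u)\to0$, $\|u-v\|_4\to0$, and, by compactness, $M\to\kappa^3I_2$.
The inverse of $v\mapsto|v|^2v$ is $\Phi/\kappa$, which is H\"older continuous of exponent $1/3$ on $\R^2$.
Hence $\|v-\Phi(Ag)\|_4^4=O(\Av_i|(M-\kappa^3I_2)Ag_i|^{4/3})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{theorem:shape} and~\ref{theorem:stationary}]
Let $X\in\mathcal G$.
By Lemma~\ref{lemma:fixed}, Theorems~\ref{theorem:collapse} and~\ref{theorem:technical} apply with $K=O(d^{-1/2})$ and $J,\|W\|=O(1/d)$.
They give Theorem~\ref{theorem:stationary}, the existence of minimizers, and \eqref{eq:minvalue}.
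With Lemma~\ref{lemma:good}(b), they also show that for a global minimizer the empirical law of $u$ tends to the law of $\Phi(G)$.
This law is rotation invariant, and $\Prob(|\Phi(G)|>r)=\exp(-r^6/\gamma^3)$, which gives \eqref{eq:density}.

It remains to prove \eqref{eq:shape}.
Divide \eqref{eq:force} by $\lambda^{3/2}$.
We have $S(u)=o(1)$ and $\Av_j|u_j|^2u_j=\kappa^3\Av_jAg_j+o(1)=o(1)$.
Also $J/\lambda=o(1)$ and $KR^2\rho/\lambda^{3/2}=O(d^{-1/6})$.
Thus, uniformly in $i$,
\[
|u_i|^2u_i=\lambda^{-1}(Wu)_i+o(1+|u_i|^3).
\]
By \eqref{eq:w}, $\lambda^{-1}(Wu)_i=MAg_i-(d/n)u_i+\frac\beta2(Hu)_i+o(1)$.
The rows of $H$ are bounded in $L^2$, so \eqref{eq:odd} and $\|u-\Phi(Ag)\|_2=o(1)$ give $(Hu)_i=o(1)$.
Therefore
\[
|u_i|^2u_i=\kappa^3Ag_i+o\big(1+|Ag_i|+|u_i|^3\big).
\]
This forces $|u_i|^3=O(1+|Ag_i|)$, so the error is $o(1+|Ag_i|)$.
Applying the H\"older continuous map $\Phi/\kappa$ gives \eqref{eq:shape}.
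\end{proof}

\section{The radius of the minimizer}\label{section:radius}
In this section the bandwidth is a constant $\sigma$ and $n\ge d^{20}$.
For $X\in\mathcal G$, call $A$ a \emph{frame} of $X$ if it arises in Theorem~\ref{theorem:technical} from some global minimizer.
By \eqref{eq:shape}, the radius of that minimizer is governed by $\max_i|Ag_i|$.
For a fixed $A$ this maximum is about $\sqrt\ell$.
However, a frame depends on the data, and a plane through a datapoint would give the value $\sqrt d$.
We rule this out by showing that no single datapoint has much influence on the optimal plane.

Write $F_X$ for the objective \eqref{eq:F} of the dataset $X$.
In the notation of \eqref{eq:pi}, $F_X(Y)=\Avs(\pi L)+\log z$.
Let $\mathcal Y=\{Y:\|y\|_\infty\le1\}$ and $V(X)=\min_{\mathcal Y}F_X$.
Changing one datapoint changes $O(n)$ of the $\pi_{ij}$ by $O(1)$ and the others by $O(1/n)$.
So there is a constant $C_1$ such that any two datasets on the sphere that differ in one point satisfy
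\begin{equation}\label{eq:onepoint}
\sup_{Y\in\mathcal Y}|F_X(Y)-F_{X'}(Y)|\le C_1/n.
\end{equation}
Let $\mathcal N(X)=\{Y\in\mathcal Y:F_X(Y)\le V(X)+2C_1/n\}$.
This compact set contains every minimizer of $F_{X'}$ over $\mathcal Y$.

For a unit vector $v\in\R^d$, let $T_\theta$ be the map of the sphere that multiplies the component along $v$ by $e^\theta$ and then normalizes.
These maps form a flow.
With $a_i=\ip{x_i}{v}$, the derivatives along the flow are
\begin{equation}\label{eq:flow}
\dot a_i=a_i-a_i^3,\qquad\dot s_{ij}=2a_ia_j-s_{ij}(a_i^2+a_j^2).
\end{equation}
Hence $\theta\mapsto F_{T_\theta X}(Y)$ has second derivative $O(1)$, uniformly in $X$, $v$, and $Y\in\mathcal Y$.
Its derivative at $0$ is linear in the $\dot s_{ij}$, so it equals $v^\top\mathcal D(X,Y)v$ for a symmetric $d\times d$ matrix $\mathcal D(X,Y)$ that does not depend on $v$.

\begin{lemma}\label{lemma:isolation}
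With probability $1-O(n^{-1/40})$, all $Y,Y'\in\mathcal N(X)$ satisfy
\[
\|\mathcal D(X,Y)-\mathcal D(X,Y')\|\le d^{-5/2}.
\]
\end{lemma}
\begin{proof}
Fix $v$, and let $\operatorname{osc}_v(X)$ be the oscillation of $v^\top\mathcal D(X,Y)v$ over $Y\in\mathcal N(X)$.
For $h>0$, bound $V(T_hX)$ using the $Y\in\mathcal N(X)$ with the least derivative, and bound $V(T_{-h}X)$ using the one with the greatest derivative.
This gives
\begin{equation}\label{eq:seconddifference}
V(T_hX)+V(T_{-h}X)-2V(X)\le-h\operatorname{osc}_v(X)+O(1/n+h^2).
\end{equation}

We claim that $m(\theta)=\E V(T_\theta X)$ satisfies $|m''|=O(\sqrt n)$.
The points of $T_\theta X$ are distributed as $\zeta_i/|\zeta_i|$, where the $\zeta_i$ are independent centered Gaussian vectors with variance $e^{2\theta}$ along $v$ and identity covariance on $v^\perp$.
Let $\varphi_\theta$ be their joint density, and put $\chi=e^{-2\theta}\sum_i\ip{\zeta_i}{v}^2$.
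Then
\[
\partial_\theta\log\varphi_\theta=\chi-n,\qquad\partial_\theta^2\varphi_\theta/\varphi_\theta=(\chi-n)^2-2\chi.
\]
Under $\varphi_\theta$, the variable $\chi$ is chi-squared with $n$ degrees of freedom, so the last expression has mean $0$ and $L^2$ norm $O(n)$.
By \eqref{eq:onepoint} and the Efron--Stein inequality, $\operatorname{Var}V(T_\theta X)=O(1/n)$.
As $V$ is bounded, we may differentiate under the integral, and Cauchy--Schwarz gives the claim.

Taking expectations in \eqref{eq:seconddifference} with $h=n^{-3/4}$ yields
\[
\E\operatorname{osc}_v(X)=O\big(1/(nh)+h\sqrt n\big)=O(n^{-1/4}).
\]
Apply this to the coordinate vectors and to the normalized sums of two of them.
By polarization, every entry of $\mathcal D(X,\cdot)$ has expected oscillation $O(n^{-1/4})$ over $\mathcal N(X)$.
The operator norm is at most the sum of the absolute values of the entries.
By Markov's inequality, the failure probability is $O(d^{2+5/2}n^{-1/4})=O(n^{-1/40})$.
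\end{proof}

The matrix $\mathcal D$ determines the optimal plane, which gives the stability we need.

\begin{lemma}\label{lemma:stability}
There is a set $\mathcal S\subset\mathcal G$ of probability $1-O(n^{-1/40})$ with the following property.
If $X\in\mathcal S$ and $X'\in\mathcal G$ differ in at most one point, and $A$ and $A'$ are frames of $X$ and $X'$, then
\[
|A'g|=(1+o(1))|Ag|+O(1)\qquad\text{uniformly over }|g|\le2\sqrt d.
\]
\end{lemma}
\begin{proof}
Let $\mathcal S$ consist of those $X\in\mathcal G$ that satisfy the conclusion of Lemma~\ref{lemma:isolation} and also
\[
|\Av_ix_i|\le1/d,\qquad\sup_{|v|=1}\Av_i\ip{g_i}{v}^6\le16.
\]
Since $\E|\Av_ix_i|^2=1/n$ and $\E|\Av_ig_i^{\otimes6}-\E g_1^{\otimes6}|^2\le d^6/n$, these two conditions fail with probability $O(d^6/n)$.

Let $X\in\mathcal S$, let $v$ be a unit vector, and let $Y$ be any centered embedding with $\|y\|_4=O(d^{-1/2})$ and $\|y\|_\infty=O(d^{-1/3})$.
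We compute $v^\top\mathcal D(X,Y)v=\Avs(\dot\pi L)$.
In this proof, $L^q$ norms of arrays are taken with respect to $\Avs$.
By \eqref{eq:pi},
\[
\dot\pi_{ij}=\beta\pi_{ij}(\dot s_{ij}-\mu_i),\qquad\mu_i=\frac1{n-1}\sum_{l\ne i}\pi_{il}\dot s_{il}.
\]
We have $\pi_{ij}=1+O(|s_{ij}|+1/d)$, and both $\|a\|_6$ and $\|s\|_6$ are $O(d^{-1/2})$.
So \eqref{eq:flow} and H\"older's inequality give $\|\pi_{ij}\dot s_{ij}-2a_ia_j\|_2=O(d^{-3/2})$.
Averaging over $j$ and using $|\Av_ja_j|\le1/d$, we get $\|\mu\|_2=O(d^{-3/2})$.
Hence
\[
\|\dot\pi_{ij}-2\beta a_ia_j\|_2=O(d^{-3/2}).
\]
Next, $\|L\|_2=O(1/d)$, $\|L-t\|_2=O(d^{-5/3})$, and $\|a_ia_j\|_2=O(1/d)$.
Also
\[
\Av(a_ia_jt_{ij})=2(\Av_ja_j)(\Av_ia_i|y_i|^2)-2|\Av_ia_iy_i|^2=-2|\Av_ia_iy_i|^2+O(d^{-5/2}).
\]
Combining these estimates,
\[
v^\top\mathcal D(X,Y)v=-4\beta|\Av_ia_iy_i|^2+O(d^{-5/2})=-4\lambda^2\big|(\Av_iu_ig_i^\top)v\big|^2+O(d^{-5/2}).
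\]

Apply this to centered global minimizers $Y$ of $F_X$ and $Y'$ of $F_{X'}$.
Both satisfy the required bounds, since the conclusions of Theorem~\ref{theorem:stationary} hold on $\mathcal G$, and both lie in $\mathcal N(X)$.
Let $B=\Av_iu_ig_i^\top=MA$ and $B'=\Av_iu'_i(g'_i)^\top=M'A'$.
Replacing $g'$ by $g$ in $B'$ changes it by $O(d^{2/3}/n)$.
So Lemma~\ref{lemma:isolation} gives $\|B^\top B-(B')^\top B'\|=O(d^{-1/2})$.
For $|g|\le2\sqrt d$, it follows that $|M^2Ag|=|B^\top Bg|$ and $|(M')^2A'g|=|(B')^\top B'g|$ differ by $O(1)$.
Since $M$ and $M'$ are $\kappa^3I_2+o(1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:radius}]
For fixed $A$ and $g$ uniform on $\sqrt d\,\Sph^{d-1}$, the vector $Ag$ is rotation invariant and
\begin{equation}\label{eq:tail}
\Prob(|Ag|^2>t)=(1-t/d)_+^{(d-2)/2}.
\end{equation}
This equals $1/n$ at $t=\ell$, and $\ell=\Theta(\min(d,\log n))\to\infty$.
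By Bernoulli's inequality, $\Prob(|Ag|^2>b\ell)$ is at most $n^{-b}$ for $b\ge1$ and at least $n^{-b}$ for $0\le b\le1$.
Differentiating \eqref{eq:tail}, we see that for large $d$ the density of $Ag/\sqrt\ell$ at a point $q$ of the unit disc is
\begin{equation}\label{eq:densitybound}
\frac{(d-2)\ell}{2\pi d}\Big(1-\frac{|q|^2\ell}{d}\Big)^{(d-4)/2}\ge n^{-|q|^2}.
\end{equation}

Choose a frame $A(X)$ measurably for $X\in\mathcal G$, and let $A(X)$ be constant outside $\mathcal G$.
By sorting the points first, we may assume that $A(X)$ does not depend on their labels.
Let $X^{(i)}$ be $X$ with $x_i$ replaced by an independent sample $x'_i$.
Fix $\eta\in(0,1/2)$.

\emph{No point is too far out.}
The matrix $A(X^{(i)})$ is independent of $g_i$.
So with probability $1-O(n^{-\eta})$, for every $i$ we have $X^{(i)}\in\mathcal G$ and $|A(X^{(i)})g_i|^2\le(1+\eta)\ell$.
If also $X\in\mathcal S$, then Lemma~\ref{lemma:stability} gives $\max_i|Ag_i|\le(1+\eta)\sqrt\ell$ for every frame $A$ of $X$.

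\emph{There are no holes.}
Let $\mathcal B$ be the set of $X\in\mathcal S$ for which there are a frame $A$ and a point $q$ with $|q|\le1-2\eta$ such that $|Ag_j/\sqrt\ell-q|\ge3\eta$ for all $j$.
Call an index $i$ \emph{isolated} in a dataset $X$ if $|A(X)g_i|\le\sqrt\ell$ and $|A(X)(g_i-g_j)|\ge\eta\sqrt\ell$ for all $j\ne i$.
By comparing areas, a dataset has $O(\eta^{-2})$ isolated indices.
By exchangeability, the index $1$ is isolated in $X^{(1)}$ with probability $O(\eta^{-2}/n)$.

Now condition on $X\in\mathcal B$, and fix corresponding $A$ and $q$.
By \eqref{eq:densitybound}, the new point satisfies $|Ag'_1/\sqrt\ell-q|\le\eta$ with probability at least $\eta^2n^{-1+\eta}$.
In that case $|Ag'_1|\le(1-\eta)\sqrt\ell$, and $|A(g'_1-g_j)|\ge2\eta\sqrt\ell$ for all $j$.
If moreover $X^{(1)}\in\mathcal G$, Lemma~\ref{lemma:stability} shows that $1$ is isolated in $X^{(1)}$.
Therefore
\[
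\Prob(X\in\mathcal B)\,\eta^2n^{-1+\eta}\le O(\eta^{-2}/n)+O(n^{-2}),
\]
and so $\Prob(X\in\mathcal B)=O(\eta^{-4}n^{-\eta})$.

Thus, with probability $1-O(n^{-c})$ for $c=\min(\eta,1/40)$, the set $\{Ag_i/\sqrt\ell\}_i$ is within Hausdorff distance $5\eta$ of the unit disc for every frame $A$.
By \eqref{eq:shape},
\[
(y_i-\bar y)/R_*=\kappa^{-1}\Phi\big(Ag_i/\sqrt\ell\big)+o(1).
\]
The map $\Phi/\kappa$ is uniformly continuous and sends the unit disc onto itself.
Taking $\eta$ small in terms of $\eps$ proves (a).

For (b), consider the sets $\{g:|Ag|^2>t\}$ and their intersections with two half-spaces.
They are defined by at most three polynomial inequalities of degree at most two, so they cut out at most $(n+1)^{O(d^2)}$ subsets of any $n$ points.
By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, their empirical and true measures all agree to within $1/d$, except with probability $8(n+1)^{O(d^2)}e^{-n/(32d^2)}=O(n^{-2})$.
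On this event, fix $b\in(0,2)$ and $\vartheta\in(0,\pi/2)$.
By \eqref{eq:tail}, the fraction of indices with $|Ag_i|^2>b\log d$ is $\Theta(d^{-b/2})$, uniformly in $A$.
The same is true if we also require $Ag_i$ to make an angle at most $\vartheta$ with a given unit vector $e$, uniformly in $e$.
Note that $r_*=d^{-1/2+o(1)}$.

Take $b\in(1,2)$ with $b^{1/6}<1+\eps$.
By \eqref{eq:shape}, the ball of radius $(1+\eps)r_*$ about $\bar y$ misses only an $O(d^{-b/2})=o(r_*)$ fraction of $Y$.
Conversely, take $b<1$ and $\vartheta$ with $b^{1/6}\cos\vartheta>1-\eps$.
A ball of radius at most $(1-\eps)r_*$ lies in a half-plane $\{y:\ip{y-\bar y}{e}\le(1-\eps)r_*\}$ for some unit vector $e$.
By \eqref{eq:shape}, it misses all the points counted above for this $e$, and they form an $\Omega(d^{-b/2})=\omega(r_*)$ fraction of $Y$.
This proves (b).
\end{proof}

\section{Bandwidths set by perplexity}\label{section:perplexity}
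We check the hypotheses of Theorem~\ref{theorem:technical} for perplexity $\alpha n$.
The entries of $w$ are now of constant order, but its operator norm is still small.

\begin{lemma}\label{lemma:perplexity}
In the setting of Theorem~\ref{theorem:perplexity}, with probability $1-o(1)$ we have $K=O(1)$, $J=O(n^{-1/3})$, and $\|W-\lambda\Pi\|=o(\lambda)$.
\end{lemma}
\begin{proof}
Put $\theta_i=1/(\sigma_i^2\sqrt d)$ and $\theta_0=\sqrt{2\log(1/\alpha)}$, so that $\lambda=\theta_0/\sqrt d$.
Let
\[
Z_i(\theta)=\frac1{n-1}\sum_{j\ne i}e^{\theta\xi_{ij}},\qquad h_i(\theta)=\theta\frac{Z_i'(\theta)}{Z_i(\theta)}-\log Z_i(\theta).
\]
Then $(n-1)p_{j|i}=e^{\theta_i\xi_{ij}}/Z_i(\theta_i)$, and the perplexity condition reads $h_i(\theta_i)=\log\frac{n-1}{\alpha n}$.
The function $h_i$ is nondecreasing on $[0,\infty)$, because $h_i'=\theta(\log Z_i)''$.
Define $h$ in the same way from $Z(\theta)=\E e^{\theta\xi}$.
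Since $\xi$ is uniformly subgaussian and tends to $N(0,1)$, we have $h(\theta)\to\theta^2/2$ and $h'(\theta)\to\theta$ locally uniformly.
So the positive solution $\theta_*$ of $h(\theta_*)=\log\frac{n-1}{\alpha n}$ tends to $\theta_0$.

Given $x_i$, the averages $Z_i(\theta)$ and $Z'_i(\theta)$ have central moments of order $2m$ equal to $O_m(n^{-m})$, for bounded $\theta$.
So with probability $1-o(1)$, for every $i$ they are within $n^{-2/5}$ of $Z(\theta)$ and $Z'(\theta)$ at the three points $\theta_*$ and $\theta_*\pm n^{-1/3}$.
For the same reason, $\max_i\Av_je^{2(\theta_0+1)|\xi_{ij}|}=O(1)$ with probability $1-o(1)$.
On these events, monotonicity of $h_i$ gives $|\theta_i-\theta_*|\le n^{-1/3}$, and hence $Z_i(\theta_i)=Z(\theta_*)+O(n^{-1/3})$.
Therefore, for $i\ne j$,
\[
w_{ij}=\frac{e^{\theta_*\xi_{ij}}}{Z(\theta_*)}-1+O\big(n^{-1/3}e^{(\theta_0+1)|\xi_{ij}|}\big).
\]
This gives the bounds on $K$ and $J$, and the error term has operator norm $O(n^{-1/3})=o(\lambda)$.
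On $\mathcal G$, the operator of the array $\theta_*\xi_{ij}$ differs from $\lambda\Pi$ by $o(\lambda)$.
So it remains to bound the operator $N$ of the array $f(\xi_{ij})\one_{i\ne j}$, where
\[
f(\xi)=e^{\theta_*\xi}/Z(\theta_*)-1-\theta_*\xi.
\]

Let $\mathcal T$ be the integral operator with kernel $f(\sqrt d\ip{x}{x'})$ for the uniform probability measure on the sphere, and put $b=\theta_*\sqrt d$.
By the Funk--Hecke formula (see \cite{AH}), the kernel $e^{b\ip{x}{x'}}/Z(\theta_*)$ acts on spherical harmonics of degree $m$ with eigenvalue
\[
\nu_m=I_{m+d/2-1}(b)/I_{d/2-1}(b),
\]
where $I_a$ is the modified Bessel function.
Comparing power series term by term gives $I_{a+1}(b)\le\frac b{2(a+1)}I_a(b)$, so $0\le\nu_m\le(b/d)^m$.
The recurrence $I_{a-1}(b)-I_{a+1}(b)=\frac{2a}bI_a(b)$ gives $\nu_1=(b/d)(1-\nu_2)$.
The kernel $1+b\ip{x}{x'}$ has eigenvalue $1$ in degree $0$, eigenvalue $b/d$ in degree $1$, and eigenvalue $0$ in all other degrees.
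Hence $\|\mathcal T\|\le(b/d)^2=O(1/d)$ for large $d$.

Now expand $\tr N^6$ as an average over $6$-tuples of indices.
A tuple of distinct indices has expectation $\tr\mathcal T^6\le\|\mathcal T\|^4\,\E f(\xi)^2=O(d^{-4})$.
The other tuples form a fraction at most $15/n$, and by H\"older's inequality each has expectation at most $\E f(\xi)^6=O(1)$.
So $\E\|N\|^6=O(d^{-4})=o(\lambda^6)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:perplexity}]
We work on the intersection of $\mathcal G$ with the event of Lemma~\ref{lemma:perplexity}.
There $\|W\|=O(d^{-1/2})$, $K=O(1)$, and $J=O(d^{-4/3})$.
Theorem~\ref{theorem:collapse} gives the bounds on stationary points and the existence of minimizers.
Since $\lambda=o(d^{-1/3})$, Theorem~\ref{theorem:technical} gives \eqref{eq:minvalue} and the approximation by $\Phi(Ag_i)$.
By Lemma~\ref{lemma:good}(b), the limit law is that of $\Phi(G)$, which has density \eqref{eq:density}.
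\end{proof}

\begin{thebibliography}{99}
\bibitem{AHK} S.~Arora, W.~Hu, and P.~K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, Conference on Learning Theory, 2018.
\bibitem{AH} K.~Atkinson and W.~Han, \emph{Spherical harmonics and approximations on the unit sphere: an introduction}, Springer, 2012.
\bibitem{AF} A.~Auffinger and D.~Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.
\bibitem{BSV} N.~Bergam, S.~Snoeck, and N.~Verma, \emph{t-SNE exaggerates clusters, provably}, arXiv:2510.07746.
\bibitem{BKN} P.~J. Bickel, G.~Kur, and B.~Nadler, \emph{Projection pursuit in high dimensions}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018), 9151--9156.
\bibitem{CM} T.~T. Cai and R.~Ma, \emph{Theoretical foundations of t-SNE for visualizing high-dimensional clustered data}, J. Mach. Learn. Res. \textbf{23} (2022).
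\bibitem{CHMP} J.~Calder, Z.~Huang, R.~Murray, and A.~Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.
\bibitem{CR} S.~Chatterjee and S.~Ray, \emph{On the stability of solutions to random optimization problems under small perturbations}, arXiv:2410.21513.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A probabilistic theory of pattern recognition}, Springer, 1996.
\bibitem{DF} P.~Diaconis and D.~Freedman, \emph{Asymptotics of graphical projection pursuit}, Ann. Statist. \textbf{12} (1984), 793--815.
\bibitem{HM} N.~Haridas and R.~Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.
\bibitem{JW} S.~Jeong and H.-T. Wu, \emph{Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold}, arXiv:2401.17675.
\bibitem{LM} R.~Li and E.~Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.
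\bibitem{LS} G.~C. Linderman and S.~Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. \textbf{1} (2019), 313--332.
\bibitem{MH} L.~van der Maaten and G.~Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. \textbf{9} (2008), 2579--2605.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica \textbf{7} (1987), 105--113.
\bibitem{MP} R.~Murray and A.~Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.
\bibitem{V} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.
\bibitem{W} B.~Weinkove, \emph{Stochastic neighborhood embedding and the gradient flow of relative entropy}, arXiv:2409.16963.
\bibitem{ZS} Y.~Zhang and S.~Steinerberger, \emph{t-SNE, forceful colorings and mean field limits}, arXiv:2102.13009.
\end{thebibliography}

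\end{document}
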